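\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Eigenvalue spectra of multi-component neural networks\\ with tuned mean strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}

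\begin{abstract}
This paper concerns synaptic matrices $X+M$, where $X$ is an $N\times N$ random matrix and $M$ is a low-rank matrix of mean strengths. In the models of Rajan and Abbott and of Wei, a fixed $M$ has no effect on the limiting eigenvalue density. Here $M$ is chosen after $X$ is known, with no bound on its norm, from a given algebraic family with $d$ parameters. We prove that no choice changes the eigenvalue distribution by more than a fraction $d/N+o(1)$ of its mass. We assume that the ranks are $o(N/\log N)$, that $\|X\|$ and the degree of the family are polynomially bounded, and that each entry of $X$ obeys a weak anti-concentration bound given the others. The result also holds for Wei's correlated ensembles with a confining $C^1$ potential. For these it is sharp: with $m$ types of neurons, the fraction of the spectrum that the means can move is exactly $\lim m/N$. If $X$ has bounded norm and the entries of $\sqrt N X$ are real and independent with bounded densities, rank $o(N)$ suffices. In that case any $o(N)$ synapses can be rewritten at will without changing the density.
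\end{abstract}

\section{Introduction}

The connectivity of a recurrent neural network is commonly modelled by a random matrix plus a structured part, and the eigenvalues of the sum govern the linearized dynamics. Rajan and Abbott \cite{ra} studied a Gaussian network with excitatory and inhibitory neurons. They found that balanced mean strengths do not affect the eigenvalue density. Wei \cite{wei} extended this finding by a diagrammatic argument to matrices $W=J\Lambda+M$ with a fixed number $m$ of neuron types. In that model $J$ has density proportional to $\exp(-N\tr V(JJ^T))$, the diagonal matrix $\Lambda$ carries the variances, and $M$ is a fixed, balanced, rank-one matrix of means.

Much is now known rigorously when $M$ is fixed or independent of the random part. For matrices with iid entries, the circular law survives perturbations of rank $o(N)$ and polynomially bounded norm \cite{tv,bor}. Tao \cite{tao} described the outliers, including those of the Rajan--Abbott model with equal variances. General deterministic structure is studied in \cite{afm}, and variance profiles in \cite{aek,chnr}. For invariant ensembles there are the single ring theorem \cite{gkz,rv1}, its deformed versions \cite{hz}, and results on outliers \cite{bgr,bp}.

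In a trained network, however, the structured part depends on the random part \cite{sa}. The results above then fail, because a rank-one matrix adapted to a generic $X$ can produce any spectrum. This is the pole placement phenomenon of control theory \cite{wang,rs}. Dependent means are harmless if the rows of the random part are forced to sum to zero, since balanced means then leave the characteristic polynomial unchanged \cite{ra}, \cite[Corollary 1.14]{tao}. Without that constraint, Schuessler et al.\ \cite{sch} showed that a correlated rank-one term can create several outliers, and saw no change of the bulk in their simulations. Counting dimensions shows that $d$ parameters can generically put at most $d$ eigenvalues at prescribed points. This says nothing about the other $N-d$ eigenvalues, which also move.

We show that the dimension count controls the whole eigenvalue distribution. In section 2 we state an inequality of the form
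\[
\Big|\sum_j\varphi(\lambda_j(X+M))-\sum_j\varphi(\lambda_j(X))\Big|
\le(1+\eps)\,d\,(\sup\varphi-\inf\varphi)+O_{\varphi,\eps}\big(\rank(M)\log N\big).
\]
It holds with high probability, simultaneously for all $M$ in a $d$-parameter algebraic family, when $X$ has polynomially bounded norm and conditionally anti-concentrated entries (Theorem \ref{th:main}). We then apply it to Wei's model with a confining $C^1$ potential (Theorem \ref{th:net}). The means may be unbalanced, arbitrarily large and dependent on $J$, and the number of types may grow. The density is insensitive to all such means if and only if $m=o(N)$. If $m/N\to\alpha$, exactly a fraction $\alpha$ of the spectrum can be moved.

In section 3 we treat independent real entries with bounded densities, for which the logarithmic loss in the rank can be removed when $\|X\|$ is bounded (Theorem \ref{th:ind}). Section 4 discusses the scope of the results. The two technical proofs are in the appendices.

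\section{Synaptic strength of correlated distributions}

We first recall the model of \cite{wei}. There are $m$ types of neurons, with nonempty populations $f_1N,\dots,f_mN$. Put
\[
\Lambda=\diag(\sigma_1I_{f_1N},\dots,\sigma_mI_{f_mN}),\qquad
v=(\underbrace{\mu_1,\dots,\mu_1}_{f_1N},\dots,\underbrace{\mu_m,\dots,\mu_m}_{f_mN})^T\in\R^N,
\]
and let $\mathbf 1$ be the vector of ones. The synaptic matrix is
\begin{align}\label{eq:model}
W=J\Lambda+M,\qquad M=\mathbf 1v^T,
\end{align}
where the real matrix $J$ has density $p(J)=Z_N^{-1}\exp(-N\tr V(JJ^T))$. The means are called balanced if $\sum_if_i\mu_i=0$. We allow the deterministic data $m,f_i,\sigma_i$ to depend on $N$. The potential $V$ and a number $b\ge0$ are fixed, and we assume
\begin{align}\label{eq:V}
V\in C^1[0,\infty),\qquad \liminf_{x\to\infty}V'(x)>0,\qquad N^{-b}\le\sigma_i\le N^b .
\end{align}
The second condition is what we mean by confining. Every nonconstant polynomial $V$ with positive leading coefficient is allowed.

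Our main inequality is not specific to this model. Fix $a\ge1$. We consider real or complex random matrices $X$ such that, for all $i,j$, all $w\in\C$ and all $t>0$,
\begin{align}\label{eq:A}
\Prob\big(|X_{ij}-w|\le t\ \big|\ \text{the other entries}\big)\le N^at^{1/a}\quad\text{almost surely.}
\end{align}
A deterministic set $\cM\subset\C^{N\times N}$ is a \emph{$d$-parameter family} if it is covered by the images of at most $N^{ad}$ polynomial maps $\C^d\to\C^{N\times N}$ of degree at most $N^a$. Any subset of a $d$-dimensional affine space is an example. Both notions become weaker as $a$ increases.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $s_1\ge s_2\ge\cdots$ for singular values. We set $\chi_A(z)=\det(z-A)$, and denote by $\rho_A$ the eigenvalue distribution of $A$, so that $\rho_A(\varphi)=\frac1N\sum_j\varphi(\lambda_j(A))$. Test functions are real, and $\osc\varphi=\sup\varphi-\inf\varphi$.

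\begin{theorem}\label{th:main}
Let $N\ge2$ and $0<\eps\le1$, and let $\cM$ be a $d$-parameter family. There is an open set $\cG\subset\C^{N\times N}$ with the following properties.
\begin{enumerate}
\item[(i)] $\Prob(X\in\cG)\ge1-N^{-a}$ for every random matrix $X$ satisfying Eq.~\eqref{eq:A}.
\item[(ii)] If $X\in\cG$ and $\|X\|\le N^a$, then for every $M\in\cM$ and every $\varphi\in C^2(\C)$ supported in $\{|z|\le N^a\}$,
\begin{multline}\label{eq:main}
N\,\big|\rho_{X+M}(\varphi)-\rho_X(\varphi)\big|\le(1+\eps)\,d\,\osc\varphi\\
+\frac{C}{\eps}\rank(M)\log N\,\big(\|\Delta\varphi\|_{L^1}+N^{-a}\|\Delta\varphi\|_{L^\infty}\big).
\end{multline}
\end{enumerate}
The constant $C$ depends only on $a$.
\end{theorem}

The proof is in appendix A. Its idea is as follows. With high probability, no tiny perturbation of any $X+M$ has more than $(1+\eps)d$ eigenvalues on a fixed fine lattice. This forces the resolvent of $X+M$ to be polynomially bounded modulo a single subspace of dimension at most $(1+\eps)d$, the same for all $z$ that are not very close to an eigenvalue. That subspace accounts for the first term in Eq.~\eqref{eq:main}. Interlacing of singular values on the quotient gives the second.

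To pass to the limit, take matrices $X=X_N$ on one probability space and families $\cM_N$, with $a$ independent of $N$. Define the \emph{movable fraction} of the spectrum by
\begin{align}\label{eq:Theta}
\Theta=\sup_{\substack{\varphi\in C_c^2(\C)\\0\le\varphi\le1}}\ \limsup_{N\to\infty}\ \sup_{M\in\cM_N}\big|\rho_{X+M}(\varphi)-\rho_X(\varphi)\big|.
\end{align}
This does not require $\rho_X$ to converge. Suppose that it does converge weakly to a probability measure $\rho$, and choose $M_N\in\cM_N$ in any way. Then every vague limit point $\nu$ of $\rho_{X+M_N}$ satisfies $|\nu(A)-\rho(A)|\le\Theta$ for all Borel sets $A$. In particular, $\Theta=0$ gives $\rho_{X+M_N}\to\rho$.

Assume Eq.~\eqref{eq:A}, and assume that almost surely $\|X\|\le N^a$ for large $N$. We may take $a\ge2$. Theorem \ref{th:main} and the Borel--Cantelli lemma, followed by $\eps\to0$, give
\begin{align}\label{eq:upper}
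\max_{M\in\cM_N}\rank M=o(N/\log N)\quad\Longrightarrow\quad\Theta\le\limsup_{N\to\infty}d_N/N\quad\text{almost surely.}
\end{align}
For the network model this bound holds with equality.

\begin{theorem}\label{th:net}
Let $X=J\Lambda$ and assume Eq.~\eqref{eq:V}.
\begin{enumerate}
\item[(i)] Fix $a\ge b+6$. For any $d$-parameter family and any $\eps\in(0,1]$, Eq.~\eqref{eq:main} holds for all $M$ and $\varphi$ as in Theorem \ref{th:main}, with probability $1-O(N^{-3})$. Hence Eq.~\eqref{eq:upper} holds.
\item[(ii)] Let $m/N\to\alpha\in[0,1]$. Let $\cM_N$ consist of all the mean matrices in Eq.~\eqref{eq:model}, or only of the balanced ones. Then $\Theta=\alpha$ almost surely.
\end{enumerate}
\end{theorem}

The lower bound uses a version of classical single-input pole placement.

\begin{lemma}\label{le:place}
Let $0\ne u\in\R^N$, let $\cV\subset u^\perp$ be a real subspace of dimension $d$, and let $q$ be a real monic polynomial of degree $d$. If the real matrix $X$ has a density, then almost surely there is $v\in\cV$ such that $q$ divides $\chi_{X+uv^T}$.
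\end{lemma}

\begin{proof}
We have $\chi_{X+uv^T}(z)=\chi_X(z)-v^T\adj(z-X)u$. So it suffices that the linear map $v\mapsto v^T\adj(z-X)u$ from $\cV$ to $\R[z]/(q)$ be invertible. Its determinant is a polynomial in $X$, and we need only one $X$ at which it is nonzero. Take a basis $u_0=u,u_1,\dots,u_{N-1}$ whose first $N-d$ vectors span $\cV^\perp$ and whose last $d$ vectors span $\cV$. Let $Xu_i=u_{i+1}$ and $Xu_{N-1}=0$. Then $\adj(z-X)u=\sum_iz^{N-1-i}u_i$. As $v$ ranges over $\cV$ we obtain all polynomials of degree less than $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:net}]
(i) Let $x_1,\dots,x_N$ be the eigenvalues of $JJ^T$. The density $p$ is $C^1$, with $\nabla p=-2NV'(JJ^T)J\,p$. The vector field $Jp(J)$ has divergence
\[
\Big(N^2-2N\sum_ix_iV'(x_i)\Big)p,
\]
and its flux out of any ball centred at $0$ is nonnegative. Since $xV'(x)$ is bounded below, letting the radius grow gives $\E\sum_ix_iV'(x_i)\le N/2$. By Eq.~\eqref{eq:V}, there are constants $C,C'$ with $x+\sqrt x\,|V'(x)|\le CxV'(x)+C'$ for all $x\ge0$. Hence
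\begin{align}\label{eq:bv}
\E\|J\|_F^2=O(N),\qquad\int\|\nabla p\|_F\,dJ=O(N^2).
\end{align}

Let $U$ be independent of $J$, with independent entries uniform on $[-N^{-6},N^{-6}]$. Then $(J+U)\Lambda$ satisfies Eq.~\eqref{eq:A}, so it lies in $\cG$ with probability at least $1-N^{-a}$. Since $\|U\|_F\le N^{-5}$, the second bound in Eq.~\eqref{eq:bv} shows that the laws of $J$ and $J+U$ differ by $O(N^{-3})$ in total variation. The first bound gives $\Prob(\|J\Lambda\|>N^{b+2})=O(N^{-3})$. Now apply Theorem \ref{th:main}(ii).

(ii) The mean matrices form an $m$-parameter family of rank at most one, so $\Theta\le\alpha$. For the converse, fix $n$ and take admissible test functions $\varphi_1,\dots,\varphi_n$ with disjoint supports and $\varphi_l(l)=1$. Apply Lemma \ref{le:place} with $u=\mathbf 1$, with $\cV$ the $(m-1)$-dimensional space of balanced mean vectors, and with $q=(z-l)^{m-1}$. Almost surely, for all $N$ and $l$, some balanced $M$ has $\rho_{X+M}(\varphi_l)\ge(m-1)/N$. On the other hand, some $l$ has $\rho_X(\varphi_l)\le1/n$ for infinitely many $N$. Thus $\Theta\ge\alpha-1/n$ for every $n$.
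\end{proof}

Passing to subsequences, we see that $\Theta=0$ if and only if $m=o(N)$. For fixed $m$, which is the case considered in \cite{wei}, part (i) gives for each $\varphi\in C_c^2(\C)$
\[
\sup_{\mu_1,\dots,\mu_m}\big|\rho_{J\Lambda+M}(\varphi)-\rho_{J\Lambda}(\varphi)\big|=O\Big(\frac{\log N}{N}\Big)\quad\text{almost surely.}
\]
It also bounds the number of outliers, which was examined numerically in \cite{wei}. Fix $t>0$ and let $N^{-1}\le\tau\le1$. Take a radial cutoff that falls from $1$ to $0$ between the radii $t$ and $t+\tau$. With probability $1-O(N^{-3})$, for all means,
\[
\#\{j:|\lambda_j(W)|\ge t+\tau\}\le\#\{j:|\lambda_j(J\Lambda)|>t\}+O(\tau^{-1}\log N).
\]

Lemma \ref{le:place} does not control the size of the means. The next result shows that large means are not needed to place a positive fraction of the eigenvalues.

\begin{proposition}
Assume Eq.~\eqref{eq:V}. Let $m/N\to\alpha>\beta>0$ and $\kappa=\max_i\sigma_i/\min_i\sigma_i$. With probability tending to one, there is a balanced mean matrix with
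\[
\|M\|\le\frac{9\kappa^2}{(\sqrt\alpha-\sqrt\beta)^2}\,\|J\Lambda\|
\]
such that $0$ is an eigenvalue of $J\Lambda+M$ of algebraic multiplicity at least $k=\lfloor\beta N\rfloor$.
\end{proposition}

\begin{proof}
Put $X=J\Lambda$, $u=\mathbf 1/\sqrt N$ and $y_j=X^{-j}u$. Since $X$ has a density, $y_0,\dots,y_k$ are almost surely linearly independent. Let $F$ be the span of $y_1,\dots,y_k$.

By invariance we may write $J=J_0O^T$, with $O$ Haar orthogonal and independent of $J_0$. Then $\Lambda y_j=O(J_0^{-1}y_{j-1})$. At each step $O$ is applied to a vector determined by $J_0$ and the earlier steps. Given these, the part of $\Lambda y_j$ orthogonal to $\Lambda y_1,\dots,\Lambda y_{j-1}$ therefore has a uniform direction. So $\Lambda F$ is distributed as the range of an $N\times k$ standard Gaussian matrix.

For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}. Let $\cV$ be the space of balanced mean vectors, and use this with $n=N$ and $n=m-1$. With probability tending to one, every unit vector of $\Lambda F$ has a projection on $\Lambda^{-1}\cV$ of length at least $(\sqrt\alpha-\sqrt\beta)/3$. Consequently every unit vector of $F$ has a projection on $\cV$ of length at least $c=(\sqrt\alpha-\sqrt\beta)/(3\kappa)$. As $u\perp\cV$, also $\dist(u,F)\ge c$.

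For $y\in F$, let $\ell(y)$ be the coefficient of $y_1$. Then $Xy-\ell(y)u\in F$, so $\|\ell\|\le\|X\|/c$. Hence there is $w\in\cV$ with $\|w\|\le\|X\|/c^2$ and $w^Ty=-\ell(y)$ on $F$. The matrix $X+uw^T$ sends $y_1$ to $0$, and $y_j$ to $y_{j-1}$ for $2\le j\le k$.
\end{proof}

Note that $\|M\|=N(\sum_if_i\mu_i^2)^{1/2}$. When $\kappa$ and $\|J\Lambda\|$ are bounded, these means have root mean square $O(1/N)$. This is below the scale $N^{-1/2}$ used in \cite{ra}.

\section{Synaptic strength of independent distributions}

Under Eq.~\eqref{eq:A} alone, the rank condition in Eq.~\eqref{eq:upper} cannot be relaxed. Let $N=2^n$ with $n\ge2$ a power of two. Let $X$ be a direct sum of cyclic permutation matrices of size $n$, plus independent entries uniform on $[-N^{-3},N^{-3}]$. Its eigenvalues are within $N^{-2}$ of the unit circle. A fixed $M$ of rank $N/n$ turns each cycle into a nilpotent Jordan block, whose resolvent has norm at most $2N$ for $|z|\ge1/2$. All eigenvalues of $X+M$ therefore lie in $|z|<1/2$.

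The logarithm disappears when the entries are independent and spread out on the usual scale $N^{-1/2}$.

\begin{theorem}\label{th:ind}
Let $X$ have independent real entries. Suppose that, for a constant $K_0$, each $\sqrt NX_{ij}$ has a density bounded by $K_0$, and almost surely $\|X\|\le K_0$ for large $N$.
\begin{enumerate}
\item[(i)] If $\cM_N$ is a $d_N$-parameter family with $\max_{M\in\cM_N}\rank M=o(N)$, then almost surely $\Theta\le\limsup d_N/N$.
\item[(ii)] Let $\cM_N$ be the set of real matrices with at most $d_N$ nonzero entries. Almost surely, $\Theta=0$ if $d_N=o(N)$, and $\Theta>0$ otherwise.
\end{enumerate}
\end{theorem}

The additional input is a bound on intermediate singular values that is uniform over the family. It is proved in appendix B. Put
\begin{align}\label{eq:B}
S_M=(I+MM^*)^{1/2},\qquad B_M(z)=S_M^{-1}(X+M-z).
\end{align}

\begin{lemma}\label{le:sing}
Let $X$ be as in Theorem \ref{th:ind}, let $\cM_N$ be a $d_N$-parameter family with $d_N\le N$, and fix $r_0>0$. There is a constant $C$ such that almost surely, for large $N$,
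\[
s_{N+1-j}(B_M(z))\ge\frac{j}{CN}
\]
for all $M\in\cM_N\cup\{0\}$, all $|z|\le r_0$ and all $N/\log^2N\le j\le N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:ind}]
(i) Since $\Theta\le1$, we may assume $d_N\le N$. We may also take $a\ge2$, so that Eq.~\eqref{eq:A} holds for large $N$. Fix $\eps$, and fix $\varphi$ supported in $|z|\le r_0$. Almost surely $X\in\cG$ for large $N$, and we follow Steps 4 and 5 of appendix A.

In Eq.~\eqref{eq:inter} we now have $L\le K_0+r_0$. The terms with $j<N/\log^2N$ are $O(\eps^{-1}\log N)$, as shown there. For the other terms, Lemma \ref{le:sing} gives $s_j(A_i)\le s_j(B_i^{-1})\le CN/j$. With $r=\rank M\ge1$, we obtain
\[
|h(z)|\le\frac{C'N}{\eps\log N}+r\log\frac{C'N}{r}=o(N)\qquad(|z|\le r_0,\ z\notin\cE),
\]
uniformly in $M$. Eqs.~\eqref{eq:green} and \eqref{eq:exc} then give
\[
N|\rho_{X+M}(\varphi)-\rho_X(\varphi)|\le(1+\eps)d_N\osc\varphi+o(N).
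\]
Let $\eps\to0$ and $r_0\to\infty$ along sequences.

(ii) The family is a union of at most $N^{2d_N}$ coordinate subspaces of dimension at most $d_N$, and its members have rank at most $d_N$. So (i) applies when $d_N=o(N)$. Otherwise pass to a subsequence on which $d_N/N$ is bounded below, and put $d'=\min(d_N,N-1)$. Repeat the proof of the lower bound in Theorem \ref{th:net}(ii), with $u=e_1$ and with $\cV$ spanned by $e_2,\dots,e_{d'+1}$.
\end{proof}

Theorem \ref{th:ind} covers the Gaussian network $X=J\Lambda$ when the $\sigma_i$ stay between two positive constants. For fixed $f_i$ and $\sigma_i$, its limiting density was computed in \cite{ra,wei}; see \cite{aek,chnr} for convergence. That density, and in particular the circular law, persists when any $o(N)$ synapses are selected with full knowledge of $X$ and given arbitrary strengths.

\section{Discussion}

For Hermitian matrices, the rank of a perturbation bounds its effect on the eigenvalue distribution, however the perturbation is chosen. For the asymmetric random matrices considered here, Eq.~\eqref{eq:main} plays the same role, with the number of adjustable parameters as a second term. Theorem \ref{th:net} shows that the coefficient of $d$ cannot be lowered below $1$. The example at the start of section 3 shows that the factor $\log N$ is needed in general.

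The inequality also applies when the mean of a synapse depends on the types of both neurons. Then $M$ is constant on each of $m^2$ blocks, so $d=m^2$ and $\rank M\le m$. Under Eq.~\eqref{eq:V}, no tuning of these means affects the density if $m=o(\sqrt N)$. This is the scale of Wang's theorem \cite{wang}. For generic real matrices $A,B,C$ of sizes $N\times N$, $N\times m$, $m\times N$ with $m^2>N$, it states that every real monic polynomial of degree $N$ equals $\chi_{A+BKC}$ for some real $K$.

Our proof needs anti-concentration at polynomially small scales. It does not cover entries with a fixed discrete law, or a Haar orthogonal matrix times a fixed matrix. It also needs the family to be given in advance, although the member of the family may depend on $X$. We have not decided whether rank $o(N)$ suffices for the correlated ensembles of section 2.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{th:main}}

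Constants in this appendix depend only on $a$. For a rectangular matrix, $\vol$ denotes the product of its singular values, and it equals $1$ for an empty matrix. Put
\[
D=\{|z|\le N^a\},\qquad\delta=N^{-2a-2},\qquad g=\frac{\delta}{20N^2},\qquad
\Gamma=g(\mathbb Z+\mathrm i\mathbb Z)\cap\{|z|\le N^a+1\}.
\]
Then $|\Gamma|\le N^{C_0}$. Let $k=\lfloor(1+\eps)d\rfloor$ and $\eta=N^{-C_1/\eps}$, where $C_1$ is chosen in Step 2. Call a matrix $W$ \emph{$j$-regular} if, for every complex $E$ with $\|E\|_F\le\eta$, the matrix $W+E$ has at most $j$ eigenvalues in $\Gamma$, counted with algebraic multiplicity.

We use three classical facts; see \cite{chirka} for the first two and \cite{heintz} for the third. Here $Z$ is an irreducible complex affine variety of dimension $p$.
\begin{itemize}
\item (Lelong) The $2p$-dimensional volume of $Z$ inside a ball of radius $s$ centred on $Z$ is at least $\pi^ps^{2p}/p!$.
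\item (Wirtinger) The volume form of $Z$ is the sum of the pull-backs of the Euclidean volume forms under the projections onto the coordinate $p$-planes. For each projection, almost every fibre has at most $\deg Z$ points.
\item (B\'ezout) The degrees of the irreducible components of the common zero set of $l$ polynomials of degree at most $s\ge1$ sum to at most $s^l$. The closure of a linear image of $Z$ has degree at most $\deg Z$.
\end{itemize}

\medskip\noindent\textbf{Step 1. Neighbourhoods of varieties.}
Let $Z\subset\C^{N\times N}$ be irreducible of codimension $c\ge1$, and let $X$ satisfy Eq.~\eqref{eq:A}. We claim that, in the Frobenius distance,
\begin{align}\label{eq:tube}
\Prob\big(\dist(X,Z)\le\eta\big)\le e^2(\deg Z)\,\gamma^c,\qquad\gamma=N^{a+2}(3N\eta)^{1/a}.
\end{align}
Estimating such probabilities by comparing lower and upper volume bounds for $Z$ is an idea from the study of condition numbers \cite{demmel,bcl}. The version below allows $X$ to be real.

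Put $p=N^2-c$, $t=3N\eta$, and
\[
\Psi(x)=t^{-2p}\int_Ze^{-\pi\|w-x\|_F^2/t^2}\,dw,
\]
where $dw$ is volume on $Z$. Suppose that $w_0\in Z$ is within $\eta$ of $x$. Then
\[
\|w-x\|_F^2\le(1+N^{-2})\|w-w_0\|_F^2+(1+N^2)\eta^2.
\]
Lelong's bound gives $\int_Ze^{-s\|w-w_0\|_F^2}dw\ge(\pi/s)^p$ for all $s>0$. Hence $\Psi(x)\ge e^{-1}(1+N^{-2})^{-p}\ge e^{-2}$.

Next put $\omega=N^at^{1/a}$. By Eq.~\eqref{eq:A},
\[
\E\big[e^{-\pi|w_{ij}-X_{ij}|^2/t^2}\ \big|\ \text{the other entries}\big]\le\omega\int_0^\infty(s/\pi)^{1/(2a)}e^{-s}\,ds\le\omega.
\]
Split $\Psi$ by Wirtinger's formula into terms indexed by sets $\cI$ of $p$ coordinates. In the expectation of the term indexed by $\cI$, apply the last bound successively to the $c$ coordinates outside $\cI$. The remaining integrand depends on $w$ only through $w_\cI$. So this expectation is at most
\[
\omega^c\deg Z\ \E\int_{\C^p}t^{-2p}e^{-\pi\|y-X_\cI\|^2/t^2}\,dy=\omega^c\deg Z.
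\]
There are at most $N^{2c}$ terms. Markov's inequality now gives Eq.~\eqref{eq:tube}.

\medskip\noindent\textbf{Step 2. The set $\cG$.}
We construct an open set $\cG$ satisfying (i) such that, for $X\in\cG$,
\begin{align}\label{eq:reg}
X\text{ is $0$-regular, and }X+M\text{ is $k$-regular for all }M\in\cM.
\end{align}
The second condition is empty if $k\ge N$. Otherwise put $l=k+1$ and $c=l-d$. Then $c\ge1$ and $c>\eps d$, so $l\le2c/\eps$.

Fix a monic polynomial $q$ of degree $l$ with all roots in $\Gamma$, and one of the maps $\Phi$ that cover $\cM$. Each fibre of $W\mapsto\chi_W$ is a finite union of conjugacy classes, and so has dimension at most $N^2-N$. The monic multiples of $q$ of degree $N$ form a space of dimension $N-l$. Thus $\{W:q\mid\chi_W\}$ has dimension at most $N^2-l$. The change of variables $W=X+\Phi(\theta)$ shows that
\[
\{(X,\theta)\in\C^{N\times N}\times\C^d:\ q\mid\chi_{X+\Phi(\theta)}\}
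\]
has dimension at most $N^2-l+d=N^2-c$. This set is defined by the vanishing of the $l$ coefficients of the remainder modulo $q$, which have degree at most $N^{a+1}$. Let $Z_{q,\Phi}$ be the closure of its projection to the variable $X$. The components of $Z_{q,\Phi}$ have codimension at least $c$, and their degrees sum to at most $N^{(a+1)l}$.

If some $X+M$ is not $k$-regular, then $X$ is within $\eta$ of some $Z_{q,\Phi}$. There are at most $|\Gamma|^lN^{ad}$ pairs $(q,\Phi)$. For $C_1$ large we have $\gamma\le1$, and Eq.~\eqref{eq:tube} bounds the probability of the union of these closed neighbourhoods by
\[
e^2N^{(C_0+2a+1)l}\gamma^c\le e^2\big(N^{2(C_0+2a+1)/\eps}\gamma\big)^c\le\tfrac12N^{-a}.
\]
The same argument for the family $\{0\}$, with $d=k=0$, handles the first condition in Eq.~\eqref{eq:reg}. Let $\cG$ be the complement of all these neighbourhoods. This proves (i). The rest of the proof is deterministic.

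\medskip\noindent\textbf{Step 3. The resolvent modulo a subspace.}
Let $W$ be $j$-regular and put $R(z)=(W-z)^{-1}$. We claim that there is a subspace $F\subset\C^N$ of dimension at most $j$ such that
\begin{align}\label{eq:res}
\|\Pi_{F^\perp}R(z)\|\le K:=3N^{3/2}/\eta
\end{align}
for all $z\in D$ at distance at least $\delta$ from the spectrum of $W$. Here $\Pi_{F^\perp}$ is the orthogonal projection onto $F^\perp$.

We use a maximal volume selection, a device from numerical linear algebra \cite{gt}. Put $T=N/\eta$. Consider the finitely many vectors $R(z)e_i$, where $1\le i\le N$ and $z\in\Gamma$ is not an eigenvalue. Among linearly independent lists $Y=(y_1,\dots,y_n)$ of such vectors, of any length $n\ge0$, choose one that maximizes $T^{-n}\vol Y$. Write $y_s=R(z_s)e_{i_s}$, and let $F$ be the span of the list.

Deleting a vector cannot increase the objective, so each $y_s$ has distance at least $T$ from the span of the others. The dual basis $\tilde y_s\in F$, defined by $\tilde y_s^*y_s=1$ and $\tilde y_s^*y_t=0$ for $t\ne s$, therefore satisfies $\|\tilde y_s\|\le1/T$. Set $E=-\sum_se_{i_s}\tilde y_s^*$. Then
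\[
\|E\|_F\le N/T=\eta,\qquad(W+E)y_s=z_sy_s\quad(1\le s\le n).
\]
Since $W$ is $j$-regular, $n\le j$. Adding a vector cannot increase the objective either, so every candidate vector is within $T$ of $F$. Thus $\|\Pi_{F^\perp}R(z)\|\le\sqrt N\,T$ at all points of $\Gamma$ that are not eigenvalues.

Now let $z_0\in D$ have distance at least $\delta$ from the spectrum. Let $D_0$ be the closed disc of radius $\delta/(2N)$ about $z_0$. It contains no eigenvalue, and $|\chi_W(z)|\le2|\chi_W(z_0)|$ on it. The function $P(z)=\chi_W(z)\Pi_{F^\perp}R(z)$ is a matrix polynomial of degree less than $N$. Bernstein's inequality, applied to $x^*P(z)y$ for unit vectors $x,y$, gives
\[
\max_{D_0}\|P'\|\le\frac{2N^2}{\delta}\max_{D_0}\|P\|.
\]
Every point of $D_0$ is within $2g$ of $D_0\cap\Gamma$, and $2g\cdot2N^2/\delta=1/5$. Therefore
\[
\|P(z_0)\|\le\tfrac54\max_{D_0\cap\Gamma}\|P\|\le3\sqrt N\,T\,|\chi_W(z_0)|,
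\]
which is Eq.~\eqref{eq:res}.

\medskip\noindent\textbf{Step 4. Comparison of determinants.}
Let $X\in\cG$ with $\|X\|\le N^a$, and let $M\in\cM$. We may assume $r=\rank M\ge1$. Put $W=X+M$ and $R=(W-z)^{-1}$. Take the subspace $F$ given by Step 3 for $W$, of dimension $n\le k$. Let the columns of $Q$ and $Q_\perp$ be orthonormal bases of $F$ and $F^\perp$. Let $\cE$ be the union of the discs of radius $\delta$ about the eigenvalues of $X$ and $W$. By Eq.~\eqref{eq:reg} and Step 3,
\begin{align}\label{eq:both}
\|Q_\perp^*R\|\le K,\qquad\|(X-z)^{-1}\|\le K\qquad(z\in D\setminus\cE).
\end{align}
With $S=(I+MM^*)^{1/2}$, define
\[
B_0=X-z,\qquad B_1=S^{-1}(W-z),\qquad A_i=Q_\perp^*B_i^{-1},\qquad u_i(z)=\log\vol(B_iQ).
\]
The factor $S^{-1}$ is what makes the estimates independent of $\|M\|$. Jacobi's identity for complementary minors, applied to $B_i^*B_i$ in the basis $(Q,Q_\perp)$, reads $|\det B_i|=\vol(B_iQ)/\vol A_i$. Thus
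\begin{align}\label{eq:h}
h(z):=\log|\det B_1|-\log|\det B_0|-u_1+u_0=\log\vol A_0-\log\vol A_1.
\end{align}

Put $L=\|X-z\|\le2N^a$. Since $\|S^{-1}\|\le1$ and $\|S^{-1}M\|\le1$, we have $\|B_i\|\le1+L$. So all $N-n$ singular values of $A_i$ are at least $(1+L)^{-1}$. For any vector $y$,
\[
\|y^*B_1^{-1}\|^2=\|y^*R\|^2+\|y^*RM\|^2,\qquad RM=I-R(X-z),
\]
and therefore
\begin{align}\label{eq:transfer}
\|y^*B_1^{-1}\|\le\|y\|+(1+L)\|y^*R\|.
\end{align}
Together with Eq.~\eqref{eq:both}, this gives $\|A_i\|\le1+(1+L)K$ on $D\setminus\cE$.

The range of $B_1-B_0=(S^{-1}-I)(X-z)+S^{-1}M$ lies in the range of $M$. Hence $\rank(A_1-A_0)\le r$. It follows that $s_{j+r}(A_1)\le s_j(A_0)$, and likewise with $A_0$ and $A_1$ exchanged. Cancelling these pairs in Eq.~\eqref{eq:h} and using the lower bound on the singular values, we get
\begin{align}\label{eq:inter}
|h(z)|\le\max_{i=0,1}\sum_{j\le\min(r,N-n)}\log\big((1+L)s_j(A_i)\big).
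\end{align}
On $D\setminus\cE$ each term is at most $C\eps^{-1}\log N$. So $|h|\le H:=C\eps^{-1}r\log N$ there, and we may assume $H\ge1$.

\medskip\noindent\textbf{Step 5. Integration.}
As in Girko's method \cite{girko}, we recover the eigenvalues from the Laplacian of the log-determinant. The function $u_i$ is the logarithm of the norm of the vector of $n\times n$ minors of $B_iQ$. This vector is a polynomial in $z$ of degree exactly $n$. So $u_i$ is subharmonic and equals $n\log|z|+O(1)$ at infinity. Hence $\nu_i=\Delta u_i/(2\pi)$ is a positive measure of mass $n$, and $|\nu_1(\varphi)-\nu_0(\varphi)|\le n\osc\varphi$. Since $\Delta h/(2\pi)=N\rho_W-N\rho_X-\nu_1+\nu_0$, we obtain
\begin{align}\label{eq:green}
N|\rho_W(\varphi)-\rho_X(\varphi)|\le k\osc\varphi+\frac1{2\pi}\int_D|h|\,|\Delta\varphi|.
\end{align}

It remains to bound the integral over $\cE$. Let $u=\log\|P\|$, where $P$ is a nonzero vector polynomial of degree at most $N$. Let $z_*$ maximize $u$ on $D$, and put $f(z)=P(z_*)^*P(z)/\|P(z_*)\|$. For $z\in D$,
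\[
0\le u(z_*)-u(z)\le\log\Big|\frac{f(z_*)}{f(z)}\Big|\le\sum_{w:\,f(w)=0}\log\frac{N^a+|w|}{|z-w|}.
\]
By scaling, each summand has $L^2(D)$ norm at most $CN^a$, uniformly in $w$. Apply this to the four terms that define $h$. We find a constant $h_0$ with $\|h-h_0\|_{L^2(D)}\le CN^{a+1}$.

The area of $\cE$ is at most $2\pi N^{-4a-3}$, and that of $D\setminus\cE$ is at least $N^{2a}$. Since $|h|\le H$ on the latter set, $|h_0|\le H+CN$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:exc}
\int_{D\cap\cE}|h|\le|\cE|(H+CN)+C|\cE|^{1/2}N^{a+1}\le C'HN^{-a}.
\end{align}
The integral in Eq.~\eqref{eq:green} is thus at most $H\|\Delta\varphi\|_{L^1}+C'HN^{-a}\|\Delta\varphi\|_{L^\infty}$. This proves Eq.~\eqref{eq:main}.\qed

\section{Proof of Lemma \ref{le:sing}}

Constants here may depend on $a$, $K_0$ and $r_0$. We use two published results, in which $C$ is an absolute constant.
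\begin{itemize}
\item (Rudelson and Vershynin \cite{rv2}) If a real random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection on any $j$-dimensional subspace has density at most $(CK)^j$.
\item (Warren \cite{warren}, Pollack and Roy \cite{pr}) A list of $l\ge n$ real polynomials of degree at most $s$ in $n$ variables takes at most $(Csl/n)^n$ sign patterns in $\{-,0,+\}^l$.
\end{itemize}

\medskip\noindent\textbf{Step 1. A fixed shift.}
We show that there is $c>0$ such that, for every fixed complex matrix $A$ and all $1\le j\le N/2$,
\begin{align}\label{eq:crowd}
\Prob\big(s_{N+1-2j}(X+A)\le cj/N\big)\le4^Ne^{-j^2}.
\end{align}
Estimates of this kind are due to Szarek \cite{szarek} and Nguyen \cite{nguyen}. We include a proof that allows complex shifts of any size.

The matrix $X+A$ is almost surely invertible. Let $Y$ consist of its first $N-j$ rows, and put $\tau=cj/N$. On the event in Eq.~\eqref{eq:crowd}, Cauchy interlacing shows that $YY^*$ has $j$ eigenvalues at most $\tau^2$. So the principal $j\times j$ minors of $(YY^*)^{-1}$ sum to at least $\tau^{-2j}$. By Jacobi's identity, the minor indexed by $\cI$ equals $\prod_{i\in\cI}D_i^{-2}$. Here $D_i$ is the distance from row $i$ to the complex span of the rows of $Y$ that lie outside $\cI$ or precede $i$. There are at most $(eN/j)^j$ minors, so for some $\cI$,
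\begin{align}\label{eq:prod}
\prod_{i\in\cI}D_i\le\big(\tau\sqrt{eN/j}\big)^j.
\end{align}

Fix $\cI$ and $i\in\cI$, and condition on the rows in that span. Then $D_i=\|P(x+\xi)\|$, where $x\in\R^N$ is row $i$ of $X$, the vector $\xi$ is fixed, and $P$ is a fixed complex orthogonal projection of rank at least $j$. If $x_0$ minimizes this expression over $\R^N$, then
\[
D_i^2\ge(x-x_0)^T(\operatorname{Re}P)(x-x_0).
\]
The matrix $\operatorname{Re}P=(P+\bar P)/2\ge P/2$ has at least $j$ eigenvalues that are at least $1/2$. Hence $D_i^2\ge\frac12\|\Pi(x-x_0)\|^2$ for a real orthogonal projection $\Pi$ of rank $j$. The density bound and the formula for the volume of a ball give, conditionally,
\[
\Prob(D_i\le t)\le\big(C_2t\sqrt{N/j}\big)^j,\qquad\text{and so}\qquad\E D_i^{-j/2}\le2\big(C_2\sqrt{N/j}\big)^{j/2}.
\]
Apply the last bound to the indices of $\cI$ in decreasing order. By Markov's inequality, Eq.~\eqref{eq:prod} has probability at most $2^j(C_2\sqrt e\,c)^{j^2/2}$. Choose $c$ with $C_2\sqrt e\,c=e^{-2}$ and sum over $\cI$. This gives Eq.~\eqref{eq:crowd}.

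\medskip\noindent\textbf{Step 2. A net for the family.}
The family may be unbounded, so we take a net of associated projections. The matrix $P_M=[I,M]^*S_M^{-2}[I,M]$ is an orthogonal projection on $\C^{2N}$. The matrix $B_M(z)$ of Eq.~\eqref{eq:B} has the same singular values as
\[
P_M\begin{pmatrix}X-z\\ I\end{pmatrix}.
\]
When $\|X\|\le K_0$ and $|z|\le r_0$, these singular values are Lipschitz in $(P_M,z)$ with a bounded constant.

Let $M=\Phi(\theta)$, where $\Phi$ is one of the maps that cover $\cM_N$. The real and imaginary parts of the entries of $P_M$ lie in $[-1,1]$. They have the form $f/q$, where $q=\det(I+MM^*)>0$, and $f,q$ are real polynomials of degree at most $2N^{a+1}$ in $2d_N$ real variables. Consider all the polynomials $f-lN^{-2}q$ with integer $|l|\le N^2$. They take at most $N^{Cd_N}$ sign patterns. Two parameters with the same pattern give projections within $3/N$ of each other in norm.

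Choose one parameter for each pattern and each $\Phi$. Add $M=0$, and take a $1/N$-net of the disc $|z|\le r_0$. We obtain a deterministic set of at most $N^{C(N+1)}$ pairs $(M,z)$. Every pair in the lemma is within $O(1/N)$ of one of them in the variables $(P_M,z)$.

\medskip\noindent\textbf{Step 3. Union bound.}
Apply Eq.~\eqref{eq:crowd} with $A=M-z$, for all pairs in the net and all $N/(3\log^2N)\le j\le N/2$. The total failure probability is at most
\[
\exp\Big(CN\log N-\frac{N^2}{9\log^4N}\Big),
\]
which is summable. Hence almost surely, for large $N$, we have $s_j((X+M-z)^{-1})\le CN/j$ at all pairs in the net and for all $N/\log^2N\le j\le N$. Eq.~\eqref{eq:transfer} holds whenever $X+M-z$ is invertible. With the min-max principle, it gives
\[
s_j\big(B_M(z)^{-1}\big)\le1+(1+K_0+r_0)\,CN/j\le C'N/j.
\]
This is the required bound on the net. Passing to an arbitrary pair changes the singular values of $B_M(z)$ by $O(1/N)$, which is negligible compared with $j/N\ge1/\log^2N$.\qed

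\end{document}
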